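# Near-Optimal Instantaneous Regret for Gaussian Processes via Conditioned Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a Gaussian process with an arbitrary kernel from noisy evaluations, and ask how good every single query can be. The Chaining-UCB algorithm [Contal, Malherbe and Vayatis, 2015] comes with a bound on the regret of each query, but this bound need not tend to zero. We give an algorithm that satisfies a sharper form of the same inequality, and whose instantaneous regret also decreases at an explicit rate. The rate depends on the least information needed to locate a near-maximizer, in place of the maximum information gain. A lower bound, valid for each kernel and each noise level, shows that this is the right quantity up to polylogarithmic factors. For Matérn kernels of any smoothness, the $n$-th query has regret $\tilde O(n^{-1/2})$.

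## 1 Introduction

In Bayesian optimization an unknown function $f$ is modeled as a Gaussian process (GP) and evaluated sequentially with noise. The loss of the $n$-th query $x_n$ is its instantaneous regret $r_n=\max f-f(x_n)$. A bound on every $r_n$ controls the cumulative and simple regrets, and also rules out a poor query late in the run. For an arbitrary kernel on a finite space $\mathcal X$, Contal, Malherbe and Vayatis [1, Theorem 1] proved that Chaining-UCB satisfies, with probability $1-\delta$ and for all $n$,

$$r_n\le \sigma_n\Big(6\sqrt{\log\tfrac{n^2\pi^4}{36\delta}}+15-6\log\sigma_n\Big)+9\sum_{i:2^{-i}<\sigma_n}2^{-i}\sqrt{\log N(\mathcal X,d_n,2^{-i})}.\tag{1}$$

Here $\sigma_n$ is the posterior deviation at $x_n$ and $N(\mathcal X,d_n,\cdot)$ are the posterior covering numbers.

This guarantee has two weaknesses. First, it gives no rate for an individual query. On two independent points, the growing bonus of Chaining-UCB brings it back to the worse point infinitely often. Second, the sum of the $\sigma_n$ is bounded through the maximum information gain $\gamma_n$ [2], which measures the difficulty of learning all of $f$. Locating its maximum can be far easier.

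Later work refined the chaining [3]. It also obtained cumulative regret $\tilde O(\sqrt n)$ for squared exponential kernels and Matérn kernels with $\nu>2$ [4–7], and for Brownian motion [8]. Rates for every query were studied in [9] under the name of uniform last-iterate guarantees. For general kernels, elimination methods such as [10] control their queries at the scale $\sqrt{\gamma_n/n}$. Optimality for each prior, up to a factor two, is known for the number of mistakes with independent arms [11].

We address both weaknesses with one algorithm. It satisfies a version of (1) in which a Gaussian width replaces the chaining sum and the term in $\log n$ disappears. Its instantaneous regret decreases at a rate set by the information *necessary* for optimization. We then prove, kernel by kernel, that it matches up to polylogarithmic factors any regular rate, no faster than $n^{-1/2}$, that another policy achieves.

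Section 2 describes the algorithm, Section 3 states the upper and lower bounds, and Section 4 discusses computation and limitations.

## 2 The Conditioned-Sampling algorithm

**Setting and notation.** Let $\mathcal X$ be finite, of any cardinality, and let $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$. The query $x_n$ returns $f(x_n)$ plus independent $\mathcal N(0,\eta^2)$ noise, where $\eta\ge0$ is known. Let $x^\star$ be the maximizer of $f$, with ties broken by a fixed order. The regret of a point $x$ is $f(x^\star)-f(x)$.

We write $\mathbb P_n,\mathbb E_n$ for conditioning on the first $n-1$ queries and observations. Under $\mathbb P_n$, $f$ is a GP with mean $\mu_n$, kernel $k_n$, variance $\sigma_n^2(\cdot)$ and canonical pseudo-distance $d_n$, where $d_n^2(x,x')=\mathrm{Var}_n[f(x)-f(x')]$. We have $d_n\le d:=d_1$ and

$$\sigma_{n+1}^2(x)=\sigma_n^2(x)-\frac{k_n(x,x_n)^2}{\eta^2+\sigma_n^2(x_n)}.\tag{2}$$

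Let $N(\mathcal X,d,u)$ be the size of a smallest $u$-cover. The size of the space enters our bounds through

$$H=\max\Big\{1,\ \sup_{0<u\le1}\frac{\log N(\mathcal X,d,u)}{\log(e/u)}\Big\},\qquad \ell(\varepsilon)=H\log\frac{eH}{\delta\min(\varepsilon,1)},$$

where $\delta\in(0,1)$ is the confidence parameter. We always have $H\le\max(1,\log|\mathcal X|)$. For a Hölder kernel on a bounded subset of $\mathbb R^D$, $H$ stays bounded however fine the discretization. The letters $c,C$ denote positive universal constants that may change from line to line.

**Sampling the uncertain maximizers.** The algorithm keeps an active set $A$ and proceeds by levels $j=1,2,\dots$, with parameters

$$s_j=2^{-j},\qquad \delta_j=\frac{\delta}{7j^2},\qquad u_{j,i}=s_j\Big(2^{i+1}+4\sqrt{2\log(2^{i+1}/\delta_j)}\Big).$$

At level $j$ it queries a posterior sample of $x^\star$, conditioned to be active and to have deviation above $s_j$. The level closes when this event becomes unlikely.

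> **Algorithm 1:** Conditioned-Sampling$(\mathcal X,k,\eta,\delta)$
>
> Start with $A=\mathcal X$, $j=1$, $i=\infty$, $n=1$, and repeat:
>
> 1. Compute $\omega=\mathbb E_n\max_{x\in A}(f-\mu_n)(x)$ and the least integer $i'\ge0$ with $\omega\le2^{i'}s_j$. Let $B=\{x\in A:\sigma_n(x)>s_j\}$.
> 2. *(Prune.)* If $i'<i$, set $i\gets i'$ and $A\gets\{x\in A:\mu_n(x)\ge\max_A\mu_n-u_{j,i}\}$.
> 3. *(Close the level.)* Otherwise, if $\mathbb P_n(x^\star\in B)\le\delta_j$, set $A\gets A\setminus B$, $j\gets j+1$ and $i\gets\infty$.
> 4. *(Query.)* Otherwise, draw $x_n$ from $\mathbb P_n(x^\star\in\cdot\mid x^\star\in B)$, query it, and set $n\gets n+1$.

If no active point has positive variance, the algorithm repeats forever a maximizer of $\mu_n$ on $A$, or an arbitrary point if $A$ is empty. With this convention, finitely many steps separate two queries.

Gaussian widths were used for elimination in [12] and to calibrate confidence bounds in [7]. The conditioning in step 4 is related to top-two sampling [13].

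**The necessary information.** We measure the difficulty of a kernel in the linear-information model of [14], which is much more generous than ours. A *scheme* makes a bounded number of measurements, adaptively and possibly at random, and then outputs a point. Each measurement is an arbitrary linear form of $f$, plus independent Gaussian noise of a variance $\eta_i^2\ge0$ chosen by the scheme.

If $v_i$ is the posterior variance of this form given the earlier measurements, the measurement *costs* $v_i/(v_i+\eta_i^2)$, with $0/0=0$. The cost is at most one, and at most twice the information gain $\frac12\log(1+v_i/\eta_i^2)$.

Let $\Gamma(\varepsilon,\zeta)$ be the infimum of the numbers $G$ for which some scheme

- has total cost at most $G$ on every run, and
- outputs a point of regret at most $\varepsilon$ with probability at least $1-\zeta$.

This quantity is finite, nonincreasing in both arguments, and independent of $\eta$. The algorithm does not use it. A different notion of necessary information, based on rate distortion, appears in [15].

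## 3 Main results

**Bounds on every query.** Write $\sigma_n=\sigma_n(x_n)$, and let $\omega_n$ be the value of $\omega$ when $x_n$ is selected. For $\eta>0$, let $\gamma_n=\max\frac12\log\det(\mathbf I+\eta^{-2}\mathbf K)$, the maximum being over the kernel matrices of $n$ queries.

**Theorem 1.** *There are universal constants $c_0\in(0,1]$ and $C_0$ such that, for every finite $\mathcal X$, kernel $k\le1$, noise level $\eta\ge0$ and $\delta\in(0,1)$, Algorithm 1 has the following properties with probability at least $1-\delta$.*

*(a) For all $n$, either $r_n=\sigma_n=0$ or*

$$r_n\le C_0\Big(\omega_n+\sigma_n\sqrt{\log\frac{2\log_2(2/\sigma_n)}{\delta}}\Big).$$

*If $\eta>0$, then also $\sigma_n^2\le8\gamma_n/\big(n\log(1+\eta^{-2})\big)$.*

*(b) For all $\varepsilon>0$ and all $n>K_\varepsilon$,*

$$r_n\le\max\Big\{\varepsilon,\ \eta\sqrt{\frac{K_\varepsilon}{n}}\Big\},\qquad\text{where}\quad K_\varepsilon=C_0\,\ell^6\Big(1+\Gamma\Big(\frac{c_0\varepsilon}{\ell},\frac{c_0\delta^3}{\ell^6}\Big)\Big),\quad \ell=\ell(\varepsilon).$$

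The active set has $d_n$-diameter at most $4\sigma_n$. Dudley's inequality therefore bounds $\omega_n$ by a constant times the sum in (1). So (a) implies (1) for Algorithm 1, up to a universal factor. It removes the term in $\log n$ and reduces $\log(1/\sigma_n)$ to $\sqrt{\log\log(1/\sigma_n)}$. It also bounds each $\sigma_n$, where the usual argument bounds only their average.

Part (b) is the main improvement, since it replaces $\gamma_n$ by $\Gamma$. The proof shows that every $r_n$ is at most $C\sqrt\ell$, so summing gives

$$\sum_{t\le n}r_t\le n\varepsilon+2\eta\sqrt{nK_\varepsilon}+C\sqrt\ell\,K_\varepsilon .$$

For $\eta=0$, part (b) says that function values are as useful as arbitrary linear measurements for optimizing a GP, up to the stated losses.

To apply the theorem it suffices to exhibit a good *noise-free* method. A branch-and-bound scheme gives the following example.

**Corollary 1.** *Let $k$ be the squared exponential kernel, with $\alpha=2$, or a Matérn kernel of any smoothness $\nu>0$, with $\alpha=\min(\nu,2)$. Let $\mathcal X\subseteq[0,R]^D$ be finite and $\eta>0$. With probability at least $1-\delta$, the queries of Algorithm 1 satisfy*

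$$r_n=O\Big(\sqrt{(\log n)^{13+D/\alpha}/n}\Big)$$

*simultaneously for all $n\ge2$. The constant depends on $k,R,D,\eta,\delta$ but not on $\mathcal X$.*

For Matérn kernels, the bounds on $\gamma_n$ in [16] give only the scale $n^{-\nu/(2\nu+D)}$, up to logarithms.

**Optimality for each kernel.** The next result shows that no policy can avoid paying for $\Gamma$.

**Theorem 2.** *Fix any $\mathcal X$, $k$ and $\eta$, and numbers $\varepsilon_1\ge\dots\ge\varepsilon_n>0$. If some policy satisfies $r_t\le\varepsilon_t$ for all $t\le n$ with probability at least $1-\zeta$, then*

$$\Gamma(\varepsilon_n,3\zeta)\le1+6\log n+16\sum_{t=1}^n\frac{\varepsilon_t^2}{\eta^2+\varepsilon_t^2}.$$

For the bound of Theorem 1(b), followed until it reaches $\varepsilon$, the sum on the right is $O(K_\varepsilon\log(en))$. The two theorems thus match, up to logarithms and the change in the arguments of $\Gamma$. They combine into a direct comparison with any competitor.

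**Corollary 2.** *Let $\varepsilon_1\ge\dots\ge\varepsilon_n>0$ be such that $\varepsilon_1\ge\eta$ and $t\varepsilon_t^2$ is nondecreasing, and let $\ell=\ell(\varepsilon_n)$. Suppose some policy satisfies $r_t\le\varepsilon_t$ for all $t\le n$ with probability at least $1-c_0\delta^3/(3\ell^6)$. Then, on the event of Theorem 1, Algorithm 1 satisfies*

$$r_m\le C\ell\,\varepsilon_n\qquad\text{for every } m\ge C\ell^6\,n\log(en).$$

This covers all rates $\varepsilon_t=\varepsilon_1t^{-\beta}$ with $0\le\beta\le1/2$ and $\varepsilon_1\ge\eta$. The competitor may be designed for the kernel and the horizon, and the constants do not depend on the noise level.

**Idea of the proof.** Suppose that two independent uncertain maximizers are nearly uncorrelated. A cheap scheme then learns almost nothing about most of them. It cannot rule out that one of them beats its output, so it must fail. Hence a small $\Gamma$ forces correlation, and querying one uncertain maximizer reduces the variance of the others.

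The last step is the trace argument of randomly pivoted Cholesky [17]. We also use a small Gaussian rotation, a device applied to near-maximizers in [18, 19]. The proofs are in Appendices A–C.

## 4 Practical considerations

**Computing the queries.** Algorithm 1 builds no covers. Step 4 can be performed exactly by drawing posterior samples until one has its maximizer in $B$, which takes at most $7j^2/\delta$ draws on average. The quantities $\omega$ and $\mathbb P_n(x^\star\in B)$ can be estimated from posterior samples too, although our theorems assume their exact values. We report no experiments.

**Scope of the guarantees.** The constants and the powers of $\ell$ have not been optimized. Part (b) is polynomial in $H$, so part (a) can be better on spaces of very large entropy. Our optimality statements concern the instantaneous regret, and Corollary 2 holds the competitor to a higher confidence level than the algorithm. We make no optimality claim for the cumulative regret. For smooth kernels, the cumulative bounds of [5, 7] have smaller logarithmic factors than ours.

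**Conclusion.** For an arbitrary kernel, the rate at which all queries can approach the maximum is governed by the information needed to find it. Sampling the uncertain maximizers attains this rate up to polylogarithmic factors, without being told what it is.

## References

1. E. Contal, C. Malherbe, N. Vayatis. Optimization for Gaussian processes via chaining. arXiv:1510.05576, 2015.
2. N. Srinivas, A. Krause, S. Kakade, M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.
3. E. Contal, N. Vayatis. Stochastic process bandits: upper confidence bounds algorithms via generic chaining. arXiv:1602.04976, 2016.
4. J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
5. S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
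6. S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
7. Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
8. Z. Wang, V. Tan, J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327, 2020.
9. J. Liu, Y. Li, R. Wang, L. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.
10. Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
11. M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
12. J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. *NeurIPS*, 2020.
13. D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.
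14. J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
15. S. Dong, B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.
16. S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
17. Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky. arXiv:2207.06503, 2022.
18. S. Chatterjee, A. Dembo, J. Ding. On level sets of Gaussian fields. Preprint, 2013.
19. H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
20. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
21. J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

## A Proof of Theorem 1

We first recall the chaining estimate and use it to control the active set. We then prove that uncertain maximizers are correlated, and deduce a bound on the length of each level.

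### A.1 Chaining over the points of small variance

We use two classical facts [20] about a centered GP $h$ on a finite set $S$, with canonical pseudo-distance $d_h$:

- *Dudley's inequality:* $\mathbb E\max_Sh\le C\int_0^{\operatorname{diam}S}\sqrt{\log N(S,d_h,u)}\,du$.
- *Gaussian concentration:* if all variances are at most $b^2$, then $\mathbb P[\max_Sh>\mathbb E\max_Sh+b\sqrt{2v}]\le e^{-v}$ for all $v>0$.

**Lemma 1.** *Let $h$ be a centered GP on $\mathcal X$ with $d_h\le d$. Let $b\in(0,1]$, and let $S$ be a nonempty set on which $\operatorname{Var}h\le b^2$. Then $\mathbb E\max_Sh\le Cb\sqrt{H\log(e/b)}$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$,*

$$\max_S|h|\le Cb\sqrt{H\log(e/b)+\log(1/\zeta)}.$$

*Proof.* The diameter of $S$ is at most $2b$. For $u\le2b$,

$$\log N(S,d_h,u)\le\log N(\mathcal X,d,u/2)\le H\log(2e/u).$$

Dudley's inequality gives the first claim. Concentration, applied to $h$ and $-h$, gives the second. ∎

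We will also use that any $\ell\ge H\log(eH)$ satisfies

$$H\log\ell=H\log H+H\log(\ell/H)\le2\ell.\tag{3}$$

### A.2 Controlling the active set

During level $j$ every active point has deviation at most $2s_j$. A query made at this level therefore satisfies

$$s_j<\sigma_n\le2s_j.\tag{4}$$

Consider a pruning with indices $(j,i)$. Let $O=\max_A(f-\mu_n)-\min_A(f-\mu_n)$, with $A$ taken before the pruning. Then $\mathbb E_nO=2\omega\le2^{i+1}s_j$, and $O$ is a maximum of centered Gaussians of deviation at most $4s_j$. Hence

$$\mathbb P_n[O>u_{j,i}]\le2^{-i-1}\delta_j.$$

Each pair $(j,i)$ occurs at most once, at a stopping time. Likewise, level $j$ is closed at most once, and closing it removes $x^\star$ with conditional probability at most $\delta_j$. Outside an event of probability $2\sum_j\delta_j$, we thus have $O\le u_{j,i}$ at every pruning, and no closing removes $x^\star$. We work on this good event for the rest of the subsection.

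If $x^\star\in A$ before a pruning, then $\mu_n(x^\star)\ge\max_A\mu_n-O$, so $x^\star$ survives. By induction it is always active. Every survivor $x$ satisfies

$$f(x^\star)-f(x)\le\mu_n(x^\star)-\mu_n(x)+O\le2u_{j,i}.$$

If all active variances vanish, then $f=\mu_n$ on $A$ almost surely, and $r_n=\sigma_n=0$. Otherwise $x_n$ is drawn at some level $j$, after at least one pruning at that level. Since step 2 was not executed, the current index satisfies $i\le i'$, so $2^is_j\le\max(s_j,2\omega_n)$. Therefore

$$r_n\le2u_{j,i}\le C\big(\omega_n+s_j\sqrt{\log(1/\delta_j)}\big).\tag{5}$$

By (4), $s_j<\sigma_n$ and $j\le\log_2(2/\sigma_n)$. This proves the first claim of (a).

Equation (4) also gives $\sigma_t\ge\sigma_n/2$ for all $t\le n$. For $\eta>0$, any sequence of queries satisfies $\sum_{t\le n}\sigma_t^2\le2\gamma_n/\log(1+\eta^{-2})$ [2, Lemmas 5.3 and 5.4]. The second claim of (a) follows.

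Finally, Lemma 1 with $b=2s_j$ turns (5) into

$$r_n\le Cs_j\sqrt{\ell(s_j)}\qquad\text{for every query at level } j.\tag{6}$$

### A.3 Uncertain maximizers are correlated

**Lemma 2.** *There is a universal $c_1>0$ with the following property. Fix the history before iteration $n$, a number $s\in(0,1/2]$, and a set $B\subseteq\{x:s<\sigma_n(x)\le2s\}$ with $q=\mathbb P_n(x^\star\in B)>0$. Let $\ell\ge H\log\frac{eH}{sq}$.*

*Suppose that a scheme of cost at most $G$, run on a function drawn from $\mathbb P_n$, outputs a point of regret larger than $c_1s/\sqrt\ell$ with probability at most $q^2/400$. Then two independent draws $X,X'$ from $\mathbb P_n(x^\star\in\cdot\mid x^\star\in B)$ satisfy*

$$\mathbb E\,k_n(X,X')^2\ge\frac{c\,s^4}{\ell^4(G+1)}.$$

*Proof.* All probabilities are conditional on the history. Write $f(x)=\mu_n(x)+\langle\theta,\psi(x)\rangle$, where $\theta$ is a standard Gaussian vector and $\langle\psi(x),\psi(x')\rangle=k_n(x,x')$. Let $S=\mathbb E[\psi(X)\psi(X)^\top]$, so that $\|S\|_F^2=\mathbb E\,k_n(X,X')^2$.

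*Step 1: pushing the maximizer above a median.* Let $\tau$ be a median of $\max f$ conditionally on $x^\star\in B$. Then

$$\mathbb P[\max f\le\tau]\ge q/2,\qquad\mathbb P[x^\star\in B,\ \max f\ge\tau]\ge q/2.$$

By Lemma 1 there is a universal $C_1\ge1$ such that, with $a=C_1\sqrt\ell$, we have $\max_B\langle\theta,\psi\rangle\le as$ with probability at least $1-q/4$. Set

$$\lambda=\frac1{2a},\qquad c_1=\frac1{16C_1},\qquad\rho=\frac{s}{16a}=\frac{c_1s}{\sqrt\ell}.$$

Let $\tilde\theta$ be an independent copy of $\theta$, so that $\theta'=\sqrt{1-\lambda^2}\,\theta+\lambda\tilde\theta$ is standard Gaussian. Define

$$\Omega=\{x^\star\in B,\ \max f\ge\tau,\ \langle\theta,\psi(x^\star)\rangle\le as,\ \langle\tilde\theta,\psi(x^\star)\rangle\ge s\}.$$

The first three conditions hold with probability at least $q/4$. Given them, the last holds with probability at least $\mathbb P[\mathcal N(0,1)\ge1]>1/7$. So $\mathbb P(\Omega)\ge q/28$. Since $0\le1-\sqrt{1-\lambda^2}\le\lambda^2$, on $\Omega$ we have

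$$\mu_n(x^\star)+\langle\theta',\psi(x^\star)\rangle\ge\tau-\lambda^2as+\lambda s=\tau+4\rho.\tag{7}$$

*Step 2: what the scheme learns.* Run the scheme on $f$, call its output $\hat x$, and add one exact measurement of $f(\hat x)$. Given the transcript, $\theta$ has law $\mathcal N(\hat\theta,I-V)$ with $0\preceq V\preceq I$. Adaptivity does not affect this, because the choices of the scheme contribute likelihood factors that do not depend on $\theta$.

Suppose the current covariance is $\Sigma\preceq I$. Measuring $\langle\theta,w\rangle$ with noise variance $\eta_i^2$ lowers its trace by

$$\frac{\|\Sigma w\|^2}{w^\top\Sigma w+\eta_i^2}\le\frac{w^\top\Sigma w}{w^\top\Sigma w+\eta_i^2}.$$

This is at most the cost of the measurement, because the additional conditioning on the history only lowers variances. Hence, on every run,

$$\|V\|_F^2\le\operatorname{tr}V\le G+1.\tag{8}$$

The event $E=\{f(\hat x)\le\tau\}$ is determined by the transcript, and $\mathbb P(E)\ge q/2$.

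*Step 3: a second function with the same transcript.* From now on, $(\theta',Y,\Omega)$ denotes a copy of the triple $(\theta',x^\star,\Omega)$ of Step 1 that is independent of the transcript. Define

$$f'(x)=\mu_n(x)+\big\langle\hat\theta+(I-V)^{1/2}\theta',\ \psi(x)\big\rangle.$$

Given the transcript, $f'$ has the same law as $f$. In particular $f'(\hat x)=f(\hat x)$ almost surely, and the event $F=\{\max f'-f'(\hat x)>\rho\}$ has probability at most $q^2/400$. With $T=I-(I-V)^{1/2}$,

$$f'(Y)=\mu_n(Y)+\langle\theta',\psi(Y)\rangle+\langle\hat\theta,\psi(Y)\rangle-\langle\theta',T\psi(Y)\rangle.$$

Let $v(x)=\psi(x)^\top V\psi(x)$ and $b=\beta s/\ell$, where $\beta\in(0,1)$ is a universal constant fixed below. Consider the events

$$F_1=\{v(Y)\le b^2,\ \langle\hat\theta,\psi(Y)\rangle<-\rho\},\qquad F_2=\{v(Y)\le b^2,\ \langle\theta',T\psi(Y)\rangle>\rho\}.$$

Suppose that $E\cap\Omega$ occurs, that $v(Y)\le b^2$, and that neither $F_1$ nor $F_2$ occurs. Then (7) gives $f'(Y)\ge\tau+2\rho$, while $f'(\hat x)\le\tau$, so $F$ occurs. As $E$ and $\Omega$ are independent,

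$$\mathbb P(E)\frac q{28}\le\mathbb P(F)+\mathbb P(F_1)+\mathbb P(F_2)+\mathbb P[E,\ Y\in B,\ v(Y)>b^2].\tag{9}$$

*Step 4: bounding the terms of (9).* For fixed $x$, the successive posterior means of $\langle\theta,\psi(x)\rangle$ have conditionally centered Gaussian increments, whose variances add up to $v(x)$. Thus

$$\mathbb E\exp\big(-t\langle\hat\theta,\psi(x)\rangle-t^2v(x)/2\big)=1\qquad\text{for all } t.$$

Take $t=\rho/b^2$. Markov's inequality and the independence of $Y$ from the transcript give

$$\mathbb P(F_1)\le e^{-\rho^2/(2b^2)}=e^{-c_1^2\ell/(2\beta^2)}.$$

Since $\log(400/q^2)\le6\ell$, this is at most $q^2/400$ for small $\beta$.

Given the transcript, $h(x)=\langle\theta',T\psi(x)\rangle$ is a centered GP. Since $T^2\preceq V\preceq I$, we have $d_h\le d$ and $\operatorname{Var}h(x)\le v(x)$. By (3),

$$H\log(e/b)+\log(400/q^2)\le\ell\,\big(9+\log(1/\beta)\big).$$

By Lemma 1, outside an event of probability $q^2/400$, every $x$ with $v(x)\le b^2$ satisfies

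$$h(x)\le C\beta\sqrt{9+\log(1/\beta)}\;\frac{s}{\sqrt\ell}.$$

This is at most $\rho$ for small $\beta$, and then $\mathbb P(F_2)\le q^2/400$. We fix such a $\beta$.

The first three terms on the right of (9) add up to at most $3q^2/400\le\mathbb P(E)q/56$. By Markov's inequality given the transcript, and then (8), the last term is at most

$$\frac q{b^2}\,\mathbb E[\mathbf 1_E\operatorname{tr}(VS)]\le\mathbb P(E)\,\frac{q\sqrt{G+1}\,\|S\|_F}{b^2}.$$

Therefore $\|S\|_F\ge b^2/(56\sqrt{G+1})$, which is the claim. ∎

### A.4 From correlation to the length of a level

Fix $j$ and write $s=s_j$. Define

$$\ell_j=H\log\frac{eH}{s\delta_j},\qquad G_j=1+\Gamma\Big(\frac{c_1s}{\sqrt{\ell_j}},\frac{\delta_j^3}{400}\Big).$$

Choose a scheme of cost at most $G_j$ with this accuracy and this failure probability. Let $\pi(f)$ be its failure probability on the function $f$. The sequence $\mathbb E_n\pi(f)$ is a nonnegative martingale. By Doob's maximal inequality, with probability at least $1-\delta_j$, the condition

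$$\mathbb E_n\pi(f)\le\delta_j^2/400\tag{10}$$

holds for all $n$.

For a query $n$ made at level $j$, let $B_n$ be the set used in step 4, and let $q_n=\mathbb P_n(x^\star\in B_n)>\delta_j$. We use the potential

$$U_n=\mathbb E_n\big[\sigma_n^2(x^\star)\mathbf 1\{x^\star\in B_n\}\big],\qquad\text{which satisfies}\quad s^2\delta_j\le U_n\le4s^2q_n.$$

Under $\mathbb P_n$, the query $x_n$ is independent of $x^\star$. When (10) holds at iteration $n$, equation (2) and Lemma 2 give

$$\mathbb E_n\big[\sigma_{n+1}^2(x^\star)\mathbf 1\{x^\star\in B_n\}\big]\le U_n-\frac{c\,q_ns^4}{\ell_j^4G_j(\eta^2+4s^2)}\le e^{-\kappa_j}U_n,\tag{11}$$

where $\kappa_j=c/\big(\ell_j^4G_j(1+\eta^2/s^2)\big)$.

Let $n_j$ be the index of the first query at level $j$, if there is one. For $m\ge0$, set $Z_m=U_{n_j+m}$ if query $n_j+m$ is made at level $j$ and (10) has held up to that iteration. Set $Z_m=0$ otherwise.

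Within a level $B_{n+1}\subseteq B_n$, so (11) and the tower property give $\mathbb EZ_{m+1}\le e^{-\kappa_j}\mathbb EZ_m$. Since $Z_0\le4s^2$, and a nonzero $Z_m$ is at least $s^2\delta_j$,

$$\mathbb P[Z_m>0]\le4e^{-\kappa_jm}/\delta_j.$$

Take $m=\lceil\kappa_j^{-1}\log(4/\delta_j^2)\rceil$. Outside an event of probability $2\delta_j$, the number of queries at level $j$ is at most

$$C\ell_j^5\,G_j\,(1+\eta^2/s_j^2).\tag{12}$$

Together with Section A.2, the total failure probability is at most $4\sum_j\delta_j\le\delta$. We now work on the complementary event, which does not depend on $\varepsilon$.

Fix $\varepsilon>0$, and let $\ell=\ell(\varepsilon)$ and $s_*=\min(1,c_2\varepsilon/\sqrt\ell)$, for a small universal $c_2\in(0,1)$. By (3), $\ell(s_*)\le2\ell\log(e/c_2)$. The function $s\mapsto s\sqrt{\ell(s)}$ is increasing on $(0,1]$. By (6), we can therefore fix $c_2$ so that every query at a level with $s_j\le s_*$ has regret at most $\varepsilon$.

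For the levels with $s_j>s_*$, we have $j\le C\ell$ and $\ell_j\le C\ell$. It follows that

$$\frac{c_1s_j}{\sqrt{\ell_j}}\ge\frac{c_0\varepsilon}{\ell}\qquad\text{and}\qquad\frac{\delta_j^3}{400}\ge\frac{c_0\delta^3}{\ell^6}$$

for a universal $c_0$. Hence $G_j\le G:=1+\Gamma(c_0\varepsilon/\ell,\,c_0\delta^3/\ell^6)$.

If query $n$ is made at such a level $j$, summing (12) over the levels up to $j$ gives

$$n\le C\ell^5G\,(\ell+\eta^2/s_j^2).$$

When $n>K_\varepsilon=C_0\ell^6G$ and $C_0$ is large enough, this forces $s_j^2\le C\ell^5G\eta^2/n$. By (6),

$$r_n\le C\eta\sqrt{\ell^6G/n}\le\eta\sqrt{K_\varepsilon/n},$$

which proves (b). ∎

## B Proof of Corollary 1

In this appendix the constants may depend on $k,R,D$, but not on $\mathcal X$. Both kernels are Hölder, so $H\le C$. We prove that, for $\varepsilon,\zeta\in(0,1)$,

$$\Gamma(\varepsilon,\zeta)\le C\zeta^{-1}L^{1+D/\alpha},\qquad L=\log\frac e{\varepsilon\zeta}.\tag{13}$$

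This gives $K_{1/n}=O((\log n)^{13+D/\alpha})$ for fixed $\delta$. The corollary then follows from Theorem 1(b), with (6) covering the bounded range where $n\le K_{1/n}$.

The proof counts near-optimal cells, as is done for Brownian motion in [21] and for smooth kernels in [7]. Generation $i$ is the partition of $[0,R]^D$ into cubes of side $h_i=R2^{-i}$.

*Local approximation.* Let $p$ be the spectral density of $k$. In the Matérn case, $p(w)\asymp(1+|w|^2)^{-\nu-D/2}$. Identify $f(x)$ isometrically with $w\mapsto e^{\mathrm i\langle w,x\rangle}$ in $L^2(p)$, viewed as a real Hilbert space. For $x$ in a cube $Q$ of side $h$ and center $z$, approximate this function by

$$\mathbf 1\{|w|\le1/h\}\,e^{\mathrm i\langle w,z\rangle}\sum_{m=0}^2\frac{(\mathrm i\langle w,x-z\rangle)^m}{m!}.$$

These approximants lie in a subspace of dimension $\binom{D+2}2$. Their squared error is at most

$$C\int\min(1,h^6|w|^6)\,p(w)\,dw\le Ch^{2\alpha}.$$

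Projecting the subspace onto the span of $\{f(x):x\in\mathcal X\}$ can only reduce the error at points of $\mathcal X$. So there are $\binom{D+2}2$ linear forms of $f$ such that $f_Q$, the conditional mean of $f$ given these forms, satisfies $\operatorname{Var}(f-f_Q)\le Ch^{2\alpha}$ on $Q\cap\mathcal X$.

The canonical distance of $f-f_Q$ is at most $d$. Apply Lemma 1 with failure probability $\zeta2^{-iD-i-2}$ to each cube of generation $i$. With probability at least $1-\zeta/2$, for all $i$ and all cubes $Q$ of generation $i$,

$$\max_{Q\cap\mathcal X}|f-f_Q|\le e_i:=Ch_i^\alpha\sqrt{i+L}.\tag{14}$$

*The scheme.* Let $I\le CL$ be the first generation with $2e_I\le\varepsilon$. Start with the whole cube active. At generation $i$, measure exactly the forms of each active cube, and estimate $f$ there by $f_Q$. Then activate the children of those cubes that contain a point whose estimate is within $2e_i$ of the largest estimate. At generation $I$, output the point with the largest estimate.

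Under (14), the cube containing $x^\star$ is always active and the output has regret at most $\varepsilon$. Moreover, each cube subdivided at generation $i$ contains a point of regret at most $4e_i$.

*Counting the cubes.* For a cube $Q$ of side $h$ and center $z$, there is a function $g$ of norm at most $C$ in the reproducing kernel Hilbert space of $k$ such that

$$g(x)-g(y)\ge h^\alpha\qquad\text{for } x\in Q \text{ and } y\in[0,R]^D \text{ with } |y-z|\ge Ch.$$

For $\nu\le2$, take $g=h^\nu\chi((\cdot-z)/h)$, where $\chi$ is smooth, compactly supported, and equal to one on $[-\frac12,\frac12]^D$. Its squared norm is at most

$$C\int|\hat\chi(w)|^2(h^2+|w|^2)^{\nu+D/2}\,dw\le C.$$

In the other cases $1-k(z,x)\asymp|x-z|^2$ on the domain, and we take $g=k(z,\cdot)$. Restriction to $\mathcal X$ does not increase the norm.

Let $t=c/\sqrt L$. If $Q$ contains a point of regret less than $th^\alpha$, then every maximizer of $f+tg$ on $\mathcal X$ is within $Ch$ of $z$.

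Put $v=t^2\|g\|^2$, with the norm taken on $\mathcal X$. The law of $f+tg$ has density $e^{Z-v/2}$ with respect to that of $f$, and $Z\sim\mathcal N(v,v)$ under the shifted law. For $v\le1/2$, splitting according to whether $Z\le1$ gives

$$\mathbb P[Q\text{ contains a point of regret}<th^\alpha]\le e\,\mathbb P[|x^\star-z|\le Ch]+e^{-1/(8v)}.$$

Choose $c$ so that $v\le1/2$ and the last term is at most $2^{-ID}$. Any point is within $Ch_i$ of a bounded number of centers of generation $i$. Summing over the cubes, for each $i\le I$, the expected number of cubes containing a point of regret less than $th_i^\alpha$ is at most $C$.

Choose an integer $m$ with $2^{m\alpha}\asymp L$, large enough that $4e_i<th_{i-m}^\alpha$ for all $m\le i\le I$. By passing to ancestors in generation $i-m$, we see that the expected number of generation-$i$ cubes containing a point of regret at most $4e_i$ is at most $C2^{mD}\le CL^{D/\alpha}$. For $i<m$ this bound is trivial.

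By Markov's inequality, the total of these numbers over $i\le I$ is at most $C\zeta^{-1}L^{1+D/\alpha}$ with probability at least $1-\zeta/2$. Each subdivision triggers a bounded number of measurements, each of cost at most one. Stopping the scheme if it would exceed the resulting budget proves (13). ∎

## C Proofs of Theorem 2 and Corollary 2

### C.1 Near-optimal queries carry little information

We turn the policy into a scheme that outputs $x_n$. If $\eta=0$, this scheme has cost at most $n$ and the claim is immediate. Assume $\eta>0$.

Let $F$ be the event that $r_t>\varepsilon_t$ for some $t\le n$. Let $\mathcal F_t$ contain the history up to and including the choice of $x_t$, but not its observation. By Doob's maximal inequality, with probability at least $1-2\zeta$ we have $\mathbb P(F\mid\mathcal F_t)\le1/2$ for all $t\le n$. We bound the cost on this event.

Let $i\le t$. Outside $F$, both $r_i$ and $r_t$ lie in $[0,\varepsilon_i]$. Hence

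$$\mathbb P\big[|f(x_i)-f(x_t)|\le\varepsilon_i\mid\mathcal F_t\big]\ge1/2.$$

Given $\mathcal F_t$, the difference $f(x_i)-f(x_t)$ is Gaussian with deviation $d_t(x_i,x_t)$. A Gaussian of deviation $s>0$ has density at most $1/(s\sqrt{2\pi})$, so $d_t(x_i,x_t)\le2\varepsilon_i$.

For $t\ge2$, let $\bar f$ be the average of $f(x_i)$ over $\lceil t/2\rceil\le i<t$. There are $\lfloor t/2\rfloor\ge t/3$ terms. For fixed query locations, the average of the corresponding observations estimates $\bar f$ with mean squared error at most $3\eta^2/t$. The posterior variance depends only on the locations, so $\mathrm{Var}(\bar f\mid\mathcal F_t)\le3\eta^2/t$. The triangle inequality for deviations gives

$$\sigma_t(x_t)\le2\varepsilon_{\lceil t/2\rceil}+\eta\sqrt{3/t}.$$

The function $u\mapsto u/(u+\eta^2)$ is increasing and subadditive. The cost of query $t$ is therefore at most

$$\frac{8\varepsilon_{\lceil t/2\rceil}^2}{\eta^2+\varepsilon_{\lceil t/2\rceil}^2}+\frac6t.$$

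The first query costs at most one, and each index $\lceil t/2\rceil$ occurs at most twice. The total cost is thus at most the bound of Theorem 2.

Stop the scheme, with an arbitrary output, if it would exceed this bound. It then respects the bound on every run, and it fails with probability at most $\zeta+2\zeta$. This proves Theorem 2. ∎

### C.2 Comparing with a competitor

Let $a_t=t\varepsilon_t^2/(\eta^2+\varepsilon_t^2)$. Under the assumptions of Corollary 2, this sequence is nondecreasing and $a_1\ge1/2$. Hence $\sum_{t\le n}a_t/t\le a_n\log(en)$, and Theorem 2 gives

$$1+\Gamma(\varepsilon_n,c_0\delta^3/\ell^6)\le Ca_n\log(en).$$

Take $\varepsilon=\ell\varepsilon_n/c_0\ge\varepsilon_n$. Then $\ell(\varepsilon)\le\ell$, and the monotonicity of $\Gamma$ yields

$$K_\varepsilon\le C\ell^6\,n\log(en)\,\frac{\varepsilon_n^2}{\eta^2+\varepsilon_n^2}.$$

For $m>C\ell^6n\log(en)$, we get $m>K_\varepsilon$ and $\eta\sqrt{K_\varepsilon/m}\le\varepsilon_n$. Theorem 1(b) gives $r_m\le\varepsilon$, which proves Corollary 2. ∎
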